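# Average values of polynomial functionals and the arithmetic of the discretization

Claude

*Autonomous unpublished manuscript*

The average value of a functional $f$ on the unit ball of $C[0,1]$ with $p$-norm is defined as the limit of its averages $E_nf$ over polygons with $n$ equal cells. We ask whether $E_nf$ can depend on the arithmetic of $n$, for example on its parity, and we answer this for polynomial functionals that are continuous in the $p$-norm. Let $2\le p<\infty$ and let $m\ge2$ be even. If $\frac1m+\frac1p\le\frac12$, every bounded real sequence is, from some index on, the sequence of averages of a homogeneous polynomial of degree $m$. If $\frac1m+\frac1p>\frac12$ and $f$ has degree at most $m+1$, then outside a set of density zero $E_nf$ differs by $o(1)$ from an explicit Gaussian average, which changes by $O(1/n)$ from $n$ to $n+1$. The proof uses Szemerédi's theorem. In this second case, the best exponent of $N$ in a general bound for the number of $n\in[N,2N)$ at which the difference exceeds a fixed $\varepsilon$ is $\min\{1,(m-2)(p-2)/p\}$. For $p=2$ we also determine all sequences that can be approximated by averages of polynomials.

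## 1. Introduction

A ball in a function space carries no Lebesgue measure. Since Gâteaux [1] and Lévy [2], one therefore averages a functional over an $n$-dimensional model of the ball and lets $n$ tend to infinity; see [3] for the history. Liu [4] carried this out for the ball of $C[0,1]$ with $p$-norm, computed the averages of functionals such as $\int_0^1g(x(t))\,dt$, and showed that their variance is zero. Theorem 7 of [4] shows that partitions into unequal cells can change the average. For this reason, section 4.4 of [4] defines the average of a general continuous functional by polygons on equal cells.

This definition still involves the number of cells. Suppose that one person always takes an even number of cells and another always takes an odd number. Can they obtain different averages for the same functional? More generally, which sequences of finite-dimensional averages occur? We study this for polynomials, the terms of the analytic functionals in section 4.2 of [4].

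**Definition 1.** Let $1\le p<\infty$ and $M_n=\{\xi\in\mathbb R^n:\sum_j|\xi_j|^p\le n\}$. For $\xi\in M_n$, let $\tilde\xi$ be the polygon with nodes $j/n$ such that $\tilde\xi(j/n)=\xi_j$ for $1\le j\le n$ and $\tilde\xi(0)=\xi_n$. The $n$-th average of a functional $f$ is
$$E_nf=\frac{\int_{M_n}f(\tilde\xi)\,d\xi}{\int_{M_n}d\xi}.$$
The average value of $f$ on the unit ball is $\lim E_nf$, when the limit exists.

**Definition 2.** A *polynomial functional* of degree at most $d$ is a sum $f(x)=\sum_{r=0}^dT_r(x,\dots,x)$, where each $T_r$ is a real symmetric $r$-linear form bounded in the $p$-norm. We regard $f$ as defined on $L^p[0,1]$.

**Remark 1.** Other radii reduce to radius 1 by scaling. Another convention at the left endpoint, such as $\tilde\xi(0)=0$, changes the averages of a polynomial functional by $O(n^{-1/p})$.

The limit can fail to exist for a simple reason. For $p\ge2$, the averages of $\sum_{a\ne0}\sin(\log|a|)\,|\hat x(a)|^2$ oscillate like a sinusoid in $\log n$ (see section 4.2). Such a functional sees only the size of $n$. We separate this effect from the arithmetic one as follows.

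**Definition 3.** A real sequence $(b_n)$ is *slow* if it is bounded and $b_{n+1}-b_n=O(1/n)$.

Our main result is a dichotomy for $2\le p<\infty$ and even $m\ge2$.

- If $\frac1m+\frac1p\le\frac12$, the averages of a polynomial of degree $m$ can be any bounded sequence, apart from finitely many terms (Theorem 1).
- If $\frac1m+\frac1p>\frac12$, the averages of every polynomial of degree at most $m+1$ follow a slow sequence, up to $o(1)$, outside a set of density zero (Theorem 2).

Consequently, for $p>2$ the least degree at which even and odd $n$ can give different average values is $2\lceil p/(p-2)\rceil$. This degree is 4 for $p\ge4$, 6 for $p=3$, and 10 for $p=5/2$. For $p\le2$ no degree suffices.

The closest earlier work on existence that we know is that of Dorfman [5], who gave classes of functions on Hilbert space whose Lévy means exist and are invariant under rotations. That paper and [4] give sufficient conditions for convergence. We know of no earlier result on the dependence on the arithmetic of $n$.

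Several of our tools are borrowed. Testing a set of frequencies against a kernel supported on an arithmetic progression is Rudin's method for $\Lambda(r)$ sets [6]; see Hare [7] for the related theory of level sets of multipliers. Extracting the diagonal of a multilinear form by averaging over rotations is also standard [8]. The quadratic forms in section 3 imitate the square-law circuit that recovers the clock rate of a pulse train [9]. The examples in section 4.1 use Bourgain's theorem [10] and a chaining argument of Rudelson and Vershynin [11].

Section 2 expresses the averages by multilinear forms on $L^{p/2}$. Section 3 proves the dichotomy. Section 4 counts the exceptional $n$ and treats $p=2$ in full, up to approximation. A short conclusion follows.

## 2. The covariance of the random polygon

We identify $[0,1)$ with $\mathbb T=\mathbb R/\mathbb Z$ and write $e_a(t)=e^{2\pi\mathrm iat}$ and $\hat x(a)=\int xe_{-a}$. The exponent conjugate to $r$ is $r'$. Constants may depend on $p$, the degree and the functional. We take $n\ge4$ throughout.

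For a continuous function $g$ supported in $[-2,2]$ and $v\in\mathbb T$, put $g_{n,v}(t)=\sum_{z\in\mathbb Z}g(n(t-v+z))$. Let
$$\varphi(s)=\max(1-|s|,0),\qquad \hat\varphi(y)=\Big(\frac{\sin\pi y}{\pi y}\Big)^2 .$$
Then $\tilde\xi=\sum_j\xi_j\varphi_{n,j/n}$. The functions $\varphi_{n,j/n}$ form a partition of unity, so Jensen's inequality gives
$$\Big\|\sum_{j=1}^n\xi_j\varphi_{n,j/n}\Big\|_p^p\le\frac1n\sum_{j=1}^n|\xi_j|^p.\tag{1}$$

Let $Z_1,Z_2,\dots$ be independent with density proportional to $e^{-|z|^p/p}$, the limiting coordinate density of [4]. Put $\sigma^2=\mathbb EZ_1^2$ and
$$X_n=\sum_{j=1}^nZ_j\varphi_{n,j/n}.$$
We shall compare this polygon with the stationary Gaussian process
$$G_n(t)=\frac{\sigma}{\sqrt n}\Big(\gamma_0+\sqrt2\sum_{a\ge1}\hat\varphi(a/n)\,(\gamma_a\cos2\pi at+\gamma_a'\sin2\pi at)\Big),\tag{2}$$
where the $\gamma_a,\gamma_a'$ are independent standard normal variables. The series converges absolutely in $C(\mathbb T)$, almost surely and in every moment.

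Let $\Pi$ be the projective tensor product of two copies of complex $L^p(\mathbb T)$, and put
$$K_n=\sum_{j=1}^n\varphi_{n,j/n}\otimes\varphi_{n,j/n}\in\Pi .$$
A bounded symmetric $2k$-linear form $T$ on $L^p$, once complexified, defines a bounded $k$-linear form $\tilde T$ on $\Pi$ by
$$\tilde T(x_1\otimes y_1,\dots,x_k\otimes y_k)=(2k-1)!!\,\sigma^{2k}\,T(x_1,y_1,\dots,x_k,y_k).$$

**Lemma 1.** Let $1\le p<\infty$ and let $f(x)=T(x,\dots,x)$ be a homogeneous polynomial functional of degree $r\ge1$.

(i) $E_nf=(1+O(1/n))\,\mathbb Ef(X_n)$, with a factor depending only on $n,p,r$. If $r$ is odd, $E_nf=0$.

(ii) If $p<2$, then $E_nf=O(n^{1-2/p})$.

(iii) If $r=2k$, and $k=1$ or $p<4$, then $E_nf=\tilde T(K_n,\dots,K_n)+O(n^{-\eta})$ for some $\eta>0$.

**Proof.** (i) Let $\xi$ be uniform on $M_n$ and let $Z=(Z_1,\dots,Z_n)$. In polar coordinates for the $\ell^p$ norm $|\cdot|_p$, the two directions have the same law, and each is independent of its radius (see [12]). The factor is therefore
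$$\frac{\mathbb E|\xi|_p^r}{\mathbb E|Z|_p^r}=\frac n{n+r}\cdot\frac{(n/p)^{r/p}\,\Gamma(n/p)}{\Gamma((n+r)/p)}=1+O(1/n).$$
Odd degrees give zero by symmetry.

(ii), (iii) Let $\kappa_s$ be the cumulants of $Z_1$, which vanish for odd $s$, and let $K_{n,s}=\sum_j\varphi_{n,j/n}^{\otimes s}$. The moment–cumulant formula gives
$$\mathbb Ef(X_n)=\sum_\pi\Big(\prod_{B\in\pi}\kappa_{|B|}\Big)\,T\Big(\bigotimes_{B\in\pi}K_{n,|B|}\Big),$$
where $\pi$ runs over the partitions of $\{1,\dots,r\}$ into blocks of even size. By the triangle inequality and (1), $K_{n,s}$ has projective norm at most $n^{1-s/p}$. This proves (ii).

With independent random signs $\epsilon_j$ we have $K_n=\mathbb E(\sum_j\epsilon_j\varphi_{n,j/n})^{\otimes2}$, so (1) also gives $\|K_n\|_\Pi\le1$. The pairings contribute $\tilde T(K_n,\dots,K_n)$. If $k=1$ there are no other partitions, and if $p<4$ each of the others contributes $O(n^{1-4/p})$. ∎

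Thus for $p<2$ every polynomial functional has the average value $f(0)$. From now on,
$$2\le p<\infty,\qquad q=\frac p2,\qquad \frac1{q'}=1-\frac2p .$$
For $u\in L^q(\mathbb T)$ define
$$A_nu=n\int_{\mathbb T}u(v)\,\varphi_{n,v}\otimes\varphi_{n,v}\,dv\in\Pi .$$
This separates the two roles of $n$. The operator $A_n$ records the width of a cell, while the function $u$ will record the positions of the nodes. Let $F_H=\sum_{|l|<H}(1-|l|/H)e_l$ be the Fejér kernel.

**Lemma 2.** For integers $4\le N\le n\le2N$ and $H\ge1$,
$$\|A_n\|_{L^q\to\Pi}\le C,\qquad \|A_n-A_N\|_{L^q\to\Pi}\le C\,\frac{n-N}N,\qquad \big\|K_n-A_n\big(F_H(n\,\cdot)\big)\big\|_\Pi\le CH^{-1/2}.$$

**Proof.** Let $g,h$ be continuous and supported in $[-2,2]$. Fix $v$ and write $g_j=g_{n,v+j/n}$ and $h_j=h_{n,v+j/n}$. The supports have bounded overlap, so
$$\Big\|\sum_j\alpha_jg_j\Big\|_p\le C\|g\|_\infty\Big(\frac1n\sum_j|\alpha_j|^p\Big)^{1/p}.$$
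Given complex numbers $u_j$, write $u_j=\alpha_j^2$. Then
$$\sum_ju_j\,g_j\otimes h_j=\mathbb E\Big[\Big(\sum_j\epsilon_j\alpha_jg_j\Big)\otimes\Big(\sum_j\epsilon_j\alpha_jh_j\Big)\Big],$$
and hence
$$\Big\|\sum_{j=1}^nu_j\,g_j\otimes h_j\Big\|_\Pi\le C\|g\|_\infty\|h\|_\infty\Big(\frac1n\sum_j|u_j|^q\Big)^{1/q}.\tag{3}$$
Take $u_j=u(v+j/n)$, integrate over $v$ and use Jensen's inequality. We obtain
$$\Big\|n\int u(v)\,g_{n,v}\otimes h_{n,v}\,dv\Big\|_\Pi\le C\|g\|_\infty\|h\|_\infty\|u\|_q.\tag{4}$$

The first estimate is the case $g=h=\varphi$. For the second, note that $\varphi_{n,v}=g_{N,v}$ with $g(s)=\varphi(ns/N)$, and that $\|g-\varphi\|_\infty\le(n-N)/N$. Apply (4), with $N$ in place of $n$, to each term of
$$\frac nN\,g\otimes g-\varphi\otimes\varphi=\frac{n-N}{N}\,g\otimes g+(g-\varphi)\otimes g+\varphi\otimes(g-\varphi).$$

For the third, write
$$A_n\big(F_H(n\,\cdot)\big)=\int_{-1/2}^{1/2}F_H(s)\sum_{j=1}^n\varphi_{n,(j+s)/n}^{\otimes2}\,ds .$$
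Since $\|\varphi(\cdot-s)-\varphi\|_\infty\le|s|$, (3) shows that the inner sum is within $C|s|$ of $K_n$. Finally, $F_H$ is a probability density with $F_H(s)\le\min(H,1/(Hs^2))$, so $\int_{-1/2}^{1/2}|s|F_H(s)\,ds\le CH^{-1/2}$. ∎

**Lemma 3.** Let $f$ be a homogeneous polynomial functional of degree $2k$, where $k=1$ or $p<4$. Then $\mathbb Ef(G_n)$ is slow. Moreover, there are $\eta>0$ and uniformly bounded $k$-linear forms $\Psi_N$ on $L^q(\mathbb T)$ such that, for $H\ge1$, $0<\delta\le1$ and $4\le N\le n\le(1+\delta)N$,
$$E_nf-\mathbb Ef(G_n)=\sum_l\omega_l\,\Psi_N(e_{l_1n},\dots,e_{l_kn})+O\big(H^{-1/2}+\delta H^k+N^{-\eta}\big).\tag{5}$$
The sum is over the nonzero $l\in\mathbb Z^k$ with all $|l_i|<H$, and $\omega_l=\prod_i(1-|l_i|/H)$.

**Proof.** Put $\Psi_n(u_1,\dots,u_k)=\tilde T(A_nu_1,\dots,A_nu_k)$. By Lemma 2 these forms are uniformly bounded, and $\|\Psi_n-\Psi_N\|\le C(n-N)/N$.

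The Fourier coefficients of $\varphi_{n,v}$ are $n^{-1}\hat\varphi(a/n)e_{-a}(v)$. Therefore
$$\sigma^2A_n1=\frac{\sigma^2}n\sum_{a\in\mathbb Z}\hat\varphi(a/n)^2\,e_a\otimes e_{-a}=\mathbb E(G_n\otimes G_n).$$
Wick's formula gives $\mathbb Ef(G_n)=\Psi_n(1,\dots,1)$, so this sequence is slow.

By Lemma 1(iii) and Lemma 2,
$$E_nf=\Psi_n\big(F_H(n\,\cdot),\dots,F_H(n\,\cdot)\big)+O(H^{-1/2}+n^{-\eta}).$$
Expand the Fejér kernels. The term $l=0$ is $\mathbb Ef(G_n)$. In each of the other $O(H^k)$ terms, replacing $\Psi_n$ by $\Psi_N$ costs $O(\delta)$. ∎

**Lemma 4.** Let $\Psi$ be a bounded $k$-linear form on $L^q(\mathbb T)$, let $l\in\mathbb Z^k$ be nonzero, and let $J=\{i:l_i\ne0\}$. For trigonometric polynomials $V_i$, $i\in J$,
$$\Big|\sum_n\Big(\prod_{i\in J}\hat V_i(n)\Big)\Psi(e_{l_1n},\dots,e_{l_kn})\Big|\le\|\Psi\|\prod_{i\in J}\|V_i\|_q .$$

**Proof.** Put $u_i(t)=V_i(l_it+\theta_i)$ for $i\in J$, and $u_i=1$ otherwise. Then $\|u_i\|_q=\|V_i\|_q$ for $i\in J$. Average $\Psi(u_1,\dots,u_k)$ over the group $\{\theta\in\mathbb T^J:\sum\theta_i=0\}$. The character $\prod_ie_{n_i}(\theta_i)$ has mean 1 if all the $n_i$ are equal, and mean 0 otherwise. So the average is the sum on the left. ∎

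## 3. The average values and the number of cells

We first construct quadratic forms $Q_n$ which respond to polygons with $n$ cells.

Let $N_i=(11/10)^i$ and $I_i=\mathbb Z\cap[N_i,N_{i+1})$. We use only those $i$ with $N_i\ge1000$, and we denote by $n_1$ the least integer in these blocks. Put
$$\psi_i(a)=\max\Big(1-\frac{|a-\lfloor0.525N_i\rfloor|}{\lfloor0.12N_i\rfloor},\,0\Big),\qquad \Delta_ix=\sum_a\psi_i(a)\hat x(a)e_a .$$
For $n\in I_i$, the function $\psi_i$ vanishes outside $[n/3,2n/3]$, and $\psi_i(a)\ge1/2$ when $|a-n/2|\le0.03N_i$. Hence the numbers
$$w_n=\frac{\sigma^2}n\sum_a\psi_i(a)\psi_i(n-a)\,\hat\varphi\Big(\frac an\Big)\hat\varphi\Big(1-\frac an\Big)$$
are bounded below by a positive constant. For $n\in I_i$ define
$$Q_n(x)=\frac1{w_n}\widehat{(\Delta_ix)^2}(n)=\frac1{w_n}\sum_a\psi_i(a)\psi_i(n-a)\,\hat x(a)\hat x(n-a).$$

Each $\Delta_i$ is convolution with a modulated Fejér kernel, so $\|\Delta_ix\|_\infty\le\|x\|_\infty$. The supports of the $\psi_i$ have bounded overlap, so $\sum_i\|\Delta_ix\|_2^2\le C\|x\|_2^2$. By the Riesz–Thorin theorem,
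$$\sum_i\|\Delta_ix\|_r^r\le C\|x\|_r^r\qquad(2\le r<\infty).\tag{6}$$

**Lemma 5.** Let $k\ge1$ and $2\le r\le\min(p,2k)$. Let $c=(c_n)_{n\ge n_1}$ be a bounded real sequence such that, for some constant $B$, all $i$ and all $u$,
$$\Big|\sum_{n\in I_i}c_nw_n^{-k}\,\hat u(n)^k\Big|\le B\|u\|_{r/2}^k.\tag{7}$$
Then $f_c=\operatorname{Re}\sum_i\sum_{n\in I_i}c_nQ_n^k$ is a homogeneous polynomial functional of degree $2k$ on $L^p$, and for $\nu\ge n_1$,
$$E_\nu f_c=c_\nu+\sum_{l\ge2}\theta_{\nu,l}^k\,c_{l\nu}+O\big(\|c\|_\infty\nu^{-1/2}\big).\tag{8}$$
The implied constant depends only on $p$ and $k$. The numbers $\theta_{\nu,l}$ do not depend on $c$ and satisfy $0\le\theta_{\nu,l}\le\frac{16}9l^{-3}$, so that $\sum_{l\ge2}\theta_{\nu,l}^k\le0.36$.

**Proof.** Apply (7) with $u=(\Delta_ix)^2$, and then (6). Since $r\le2k$ and $r\le p$,
$$\sum_i\Big|\sum_{n\in I_i}c_nQ_n(x)^k\Big|\le B\sum_i\|\Delta_ix\|_r^{2k}\le CB\|x\|_p^{2k}.$$
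So the series converges for every $x$, and polarization shows that its sum is a homogeneous polynomial functional.

We now compute the mean of $Q_n(X_\nu)$. We have $\hat X_\nu(a)=\hat\varphi(a/\nu)\zeta(a)$, where $\zeta(a)=\frac1\nu\sum_jZ_je_{-a}(j/\nu)$. The mean of $\zeta(a)\zeta(n-a)$ is $\sigma^2/\nu$ if $\nu\mid n$, and is zero otherwise. Hence $\mathbb EQ_n(X_\nu)=0$ unless $n=l\nu$ for an integer $l$, in which case the mean is
$$\theta_{\nu,l}=\frac{l\sigma^2}{nw_n}\sum_a\psi_i(a)\psi_i(n-a)\,\hat\varphi\Big(l\,\frac an\Big)\hat\varphi\Big(l\Big(1-\frac an\Big)\Big).$$
Clearly $\theta_{\nu,1}=1$. For $\frac13\le y\le\frac23$ we have $\sin^2\pi y\ge\frac34$, so $0\le\hat\varphi(ly)\le\frac43l^{-2}\hat\varphi(y)$. This gives the bound on $\theta_{\nu,l}$.

Next we pass to $k$-th powers. The function $\zeta$ has period $\nu$, and the sum of $|\zeta(a)|^2$ over a period is $Y=\frac1\nu\sum_jZ_j^2$. Put $\tau_n=(1+n/\nu)^{-3}$. Since $\hat\varphi(y)\le C(1+|y|)^{-2}$,
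$$|Q_n(X_\nu)|\le C\sum_{n/3\le a\le2n/3}\hat\varphi(a/\nu)^2|\zeta(a)|^2\le C\tau_nY.\tag{9}$$
Every moment of $Y$ is bounded uniformly in $\nu$. In particular, we may take the expectation of $f_c(X_\nu)$ term by term.

By (9), the real and imaginary parts of $Q_n(X_\nu)$ are quadratic forms in $Z_1,\dots,Z_\nu$ of operator norm at most $C\tau_n/\nu$. Their Hilbert–Schmidt norms, and hence their standard deviations, are at most $C\tau_n\nu^{-1/2}$. With (9) and the Cauchy–Schwarz inequality, this gives
$$\big|\mathbb E[Q_n(X_\nu)^k]-(\mathbb EQ_n(X_\nu))^k\big|\le C\tau_n^k\nu^{-1/2}.\tag{10}$$
Translation by $1/\nu$ preserves the law of $X_\nu$ and multiplies $Q_n$ by $e^{2\pi\mathrm in/\nu}$. So both terms on the left of (10) vanish unless $\nu\mid kn$. The sum of $\tau_n^k$ over these $n$ is at most $\sum_{j\ge1}(1+j/k)^{-3k}<\infty$. Summing (10) and applying Lemma 1(i) proves (8). ∎

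**Theorem 1.** Let $2\le p<\infty$ and let $m\ge2$ be even, with $\frac1m+\frac1p\le\frac12$. There is $n_0=n_0(p,m)$ such that, for every bounded real sequence $(y_n)$, some homogeneous polynomial functional $f$ of degree $m$ on $L^p$ satisfies
$$E_nf=y_n\qquad\text{for all }n\ge n_0 .$$

**Proof.** Write $m=2k$. The hypothesis says that $k\ge2$ and $p\ge2k'$. Put $r=2k'$, so that $2<r\le\min(p,2k)$. The Hausdorff–Young inequality gives $\sum_n|\hat u(n)|^k\le\|u\|_{k'}^k$. Hence (7) holds for every bounded $c$.

Take $c$ supported on $\{n\ge n_0\}$. By (8), the linear map $c\mapsto(E_\nu f_c)_{\nu\ge n_0}$ on $\ell^\infty$ is within $0.36+Cn_0^{-1/2}$ of the identity. For large $n_0$ this is less than 1, so the map is onto. ∎

**Theorem 2.** Let $2\le p<\infty$ and let $m\ge2$ be even, with $\frac1m+\frac1p>\frac12$. Let $f$ be a polynomial functional of degree at most $m+1$ on $L^p$, and let $G_n$ be the Gaussian process (2).

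(i) The sequence $\mathbb Ef(G_n)$ is slow.

(ii) There are $C,\eta_1>0$ such that, for every finite arithmetic progression $P$ of positive integers,
$$\Big|\sum_{n\in P}\big(E_nf-\mathbb Ef(G_n)\big)\Big|\le C|P|^{1-\eta_1}.$$

(iii) $E_nf-\mathbb Ef(G_n)\to0$ as $n\to\infty$ outside a set of density zero.

**Proof.** Constants cancel in the difference, and terms of odd degree contribute nothing to either average. For (i) and (ii) we may therefore assume that $f$ is homogeneous of degree $2k\le m$. The hypothesis gives $k<q'$. If $k\ge2$, then $q'>2$, that is, $p<4$. So Lemma 3 applies, and it proves (i).

(ii) Write $d_n=E_nf-\mathbb Ef(G_n)$; this is a bounded sequence. Let $P'$ be a progression with first term $N\ge4$, contained in $[N,(1+\delta)N]$. The polynomial $V=\sum_{n\in P'}e_n$ is a dilated and modulated Dirichlet kernel. Whatever the common difference,
$$\|V\|_q\le C|P'|^{1/q'}\log(2|P'|).$$
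Apply Lemma 4, with all $V_i=V$, to each term of (5). We obtain
$$\frac1{|P'|}\Big|\sum_{n\in P'}d_n\Big|\le C\Big(H^k|P'|^{k/q'-1}\log^k(2|P'|)+H^{-1/2}+\delta H^k+N^{-\eta}\Big).\tag{11}$$

Now let $P$ have $L$ terms and common difference $h$. We may assume that $L$ is large. Discard the first $\lceil L^{3/4}\rceil$ terms, cut the rest into runs of $\lfloor L^{1/2}\rfloor$ consecutive terms, and discard the remainder. The discarded terms contribute $O(L^{3/4})$.

Each run starts at some $N\ge L^{3/4}h$ and has diameter at most $L^{1/2}h$. So (11) applies to it with $\delta=L^{-1/4}$. Since $k/q'<1$, taking $H$ of the order of a sufficiently small positive power of $L$ makes the right side of (11) $O(L^{-\eta_1})$ for some $0<\eta_1\le\frac14$. Summing over the runs proves (ii).

(iii) Fix $\varepsilon>0$. By (ii), neither $\{n:d_n>\varepsilon\}$ nor $\{n:d_n<-\varepsilon\}$ contains a progression with more than $(C/\varepsilon)^{1/\eta_1}$ terms. Szemerédi's theorem [13] states that a set of positive integers of positive upper density contains arbitrarily long arithmetic progressions. So $D_j=\{n:|d_n|>1/j\}$ has density zero for every $j$.

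Choose $L_1<L_2<\cdots$ such that $|D_j\cap[1,N]|\le N/j$ for $N\ge L_j$. The sets $D_j$ increase with $j$, so $\bigcup_j\big(D_j\cap[L_j,L_{j+1})\big)$ has density zero. Outside this set, $d_n\to0$. ∎

**Corollary.** For $2<p<\infty$, the least degree of a polynomial functional for which $E_{2n}f$ and $E_{2n+1}f$ converge to different limits is $2\lceil p/(p-2)\rceil$. For $1\le p\le2$ there is no such polynomial functional.

**Proof.** The stated number is the least even $m$ with $\frac1m+\frac1p\le\frac12$, and Theorem 1 with $y_n=(-1)^n$ gives an example. In lower degrees, and in all degrees when $p=2$, Theorem 2 shows that $E_{n+1}f-E_nf\to0$ outside a set of density zero. This excludes two different limits. For $p<2$, use Lemma 1(ii). ∎

**Remark 2.** Concentration holds on both sides of the threshold. By (1), the function $\xi\mapsto f(\tilde\xi)$ is Lipschitz on $M_n$ for the normalized $\ell^p$ norm, uniformly in $n$. For $p\ge2$ the Gromov–Milman theorem on uniformly convex balls [14] then gives $E_n(f^2)-(E_nf)^2\to0$. So for large $n$ the polynomial of Theorem 1 is close to $y_n$ on most of $M_n$.

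## 4. Further results and discussions

### 4.1 The number of exceptional discretizations

Theorem 2 leaves a set of density zero on which the arithmetic of $n$ may matter. We now find the exponent that governs its size.

**Theorem 3.** Let $2\le p<\infty$ and let $m\ge2$ be even, with $\frac1m+\frac1p>\frac12$. Put
$$\alpha=\frac{(m-2)(p-2)}p .$$

(i) For every polynomial functional $f$ of degree at most $m+1$ and every $\varepsilon>0$,
$$\#\{N\le n<2N:\ |E_nf-\mathbb Ef(G_n)|>\varepsilon\}\le C(f,\varepsilon)\,N^\alpha .$$

(ii) If $0<\beta<\min(\alpha,1)$, there is a homogeneous polynomial functional $f$ of degree $m$ such that, for every slow sequence $(b_n)$ and all sufficiently large $N$,
$$\#\{N\le n<2N:\ |E_nf-b_n|>\tfrac14\}\ge N^\beta .$$

For (ii) we need the following lemma.

**Lemma 6.** Let $2\le k<q'<\infty$ and $0<\beta<\min(1,(2k-2)/q')$. Let $N$ be large, let $I\subset[1,N]$ be a set of at least $N/30$ integers, and let $|\lambda_n|\le1$. Then there are a set $S\subset I$ with $|S|\ge N^\beta$ and signs $\epsilon_n$ such that
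$$\Big|\sum_{n\in S}\epsilon_n\lambda_n\,\hat u(n)^k\Big|\le C(k,q,\beta)\,\|u\|_q^k\qquad\text{for all }u\in L^q .$$

**Proof.** *Step 1.* Bourgain's theorem [10] states that, for $2<r<\infty$, every finite set $I$ of integers has a subset $S_0$ with $|S_0|\ge C_r^{-1}|I|^{2/r}$ such that
$$\Big\|\sum_{n\in S_0}z_ne_n\Big\|_r\le C_r\Big(\sum_{n\in S_0}|z_n|^2\Big)^{1/2}$$
for all scalars $z_n$. By duality, $\|\hat u\|_{\ell^2(S_0)}\le C\|u\|_{r'}$. Given $2\le s<q'$, take $r=2q'/s$ and interpolate with $\|\hat u\|_\infty\le\|u\|_1$. This gives
$$|S_0|\ge C^{-1}N^{s/q'},\qquad \sum_{n\in S_0}|\hat u(n)|^s\le C\|u\|_q^s.\tag{12}$$
If $k=2$, the choice $s=2$ and $S=S_0$ proves the lemma. Assume now that $k\ge3$, and fix $s$ with $\max(2,\beta q')<s<\min(2k-2,q')$.

*Step 2.* Put $\rho=\frac12(s/q'-\beta)$. Form $S$ by keeping each element of $S_0$ independently with probability $N^{-\rho}$. By Chebyshev's inequality, $|S|\ge N^\beta$ with probability tending to 1.

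Fix an integer $h\ge q'/2$. A $B_h$ set is a set of integers whose sums of $h$ elements are distinct, apart from the order of the terms. We claim that, with probability tending to 1,
$$\text{every }D\subset S\text{ with }|D|\le N^{\rho/(8h)}\text{ contains a }B_h\text{ set of size at least }\rho|D|/4.\tag{13}$$

Suppose that $D\subset[1,N]$ has $d\le N^{\rho/(8h)}$ elements and contains no such set. Let $B$ be a maximal $B_h$ subset of $D$. There are at most $dN^{\rho d/4}$ possibilities for $B$. By maximality, for each $a\in D\setminus B$ some multiple $ja$ with $1\le j\le h$ is a signed sum of at most $2h$ elements of $B$. This leaves at most $h(3d)^{2h}\le CN^{\rho/4}$ possibilities for $a$.

So there are at most $(CN^{\rho/2})^d$ such sets $D$, and each lies in $S$ with probability at most $N^{-\rho d}$. Since $\sum_{d\ge1}(CN^{-\rho/2})^d\to0$, the claim follows. Fix $S$ satisfying (13) and $|S|\ge N^\beta$.

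*Step 3.* Let $\mathcal V$ be the set of vectors $v=(\hat u(n))_{n\in S}$ with $\|u\|_q\le1$. Define $\delta_0$ by $\delta_0^{2k-2-s}=(\log N)^{-4}$. We first treat the coordinates of modulus at least $\delta_0$.

For a $B_h$ set $B$, expanding the $h$-th power gives $\|\sum_Bz_ne_n\|_{2h}^{2h}\le h!\,(\sum_B|z_n|^2)^h$. Since $2h\ge q'$, duality gives $\sum_{n\in B}|\hat u(n)|^2\le C\|u\|_q^2$.

Let $v\in\mathcal V$ and $\delta\ge\delta_0$. By (12), the set $D=\{n\in S:|v_n|\ge\delta\}$ has at most $C\delta_0^{-s}\le N^{\rho/(8h)}$ elements. So (13) applies, and it yields $|D|\le C\delta^{-2}$. Since $k\ge3$ and $|v_n|\le1$, summing over dyadic values of $\delta$ gives
$$\sum_{|v_n|\ge\delta_0}|v_n|^k\le C.\tag{14}$$

*Step 4.* Let $\chi$ be the nearest-point projection of $\mathbb C$ onto the disc $|z|\le\delta_0$. By (14), it suffices to find signs for which
$$W(v)=\sum_{n\in S}\epsilon_n\lambda_n\,\chi(v_n)^k$$
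is bounded on $\mathcal V$. By (12),
$$\sum_n|\chi(v_n)|^{2k-2}\le C\delta_0^{2k-2-s}=C(\log N)^{-4}.$$
Since $\chi$ is 1-Lipschitz, it follows that
$$\Big(\sum_n|\chi(v_n)^k-\chi(v'_n)^k|^2\Big)^{1/2}\le C(\log N)^{-2}\|v-v'\|_\infty\qquad(v,v'\in\mathcal V).$$
For independent random signs, $W$ therefore has subgaussian increments with respect to the metric on the right.

We bound the covering numbers of $\mathcal V$ by Maurey's method, as in [11]. Since $\|u\|_1\le1$, each $v\in\mathcal V$ is the mean of a random vector which is either 0 or of the form $(z\,e_{-n}(t))_{n\in S}$ with $|z|=1$. By Hoeffding's inequality and a union bound over $n$, the vector $v$ is within $\delta/2$, in the supremum norm, of an average of $O(\delta^{-2}\log N)$ such vectors. For $1/N\le\delta\le1$, rounding $z$ and $t$ to grids of $O(N^2)$ points adds at most $\delta/2$. Thus $\mathcal V$ is covered by $\exp(C\delta^{-2}\log^2N)$ balls of radius $\delta$.

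We have $W(0)=0$, and $|W(v)-W(v')|\le kN\|v-v'\|_\infty$ for every choice of signs. Dudley's chaining bound, stopped at the scale $1/N$, gives
$$\mathbb E\sup_{\mathcal V}|W|\le C+\frac C{(\log N)^2}\int_{1/N}^1\frac{\log N}\delta\,d\delta\le C .$$
Some choice of signs attains this bound. ∎

**Proof of Theorem 3.** (i) As in Theorem 2, we may assume that $f$ is homogeneous of degree $2k\le m$, and Lemma 3 applies. Choose $H$ large and then $\delta$ small, so that the error in (5) is less than $\varepsilon/2$ for large $N$. Cover the integers of $[N,2N)$ by $O(1/\delta)$ intervals $[N',(1+\delta)N']$ with integers $N'\ge N$.

If $n$ lies in such an interval and $|E_nf-\mathbb Ef(G_n)|>\varepsilon$, then for one of the indices $l$ in (5),
$$|\Psi_{N'}(e_{l_1n},\dots,e_{l_kn})|\ge\varepsilon':=\tfrac12\varepsilon(2H)^{-k}.$$
It suffices to bound, for fixed $N'$ and $l$, the size of the set $S$ of $n\in[N,2N)$ satisfying this inequality.

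Apply Lemma 4. For one index in $J$ take $V_i=\sum_{n\in S}z_ne_n$, where the unimodular numbers $z_n$ make the terms of the sum positive. For the other indices take $V_i=2F_{4N}-F_{2N}$. This kernel has Fourier coefficients 1 on $[-2N,2N]$. Its $L^1$ norm is at most 3 and its supremum is $O(N)$, so its $L^q$ norm is $O(N^{1/q'})$. We obtain
$$\varepsilon'|S|\le C\,\Big\|\sum_{n\in S}z_ne_n\Big\|_q\,N^{(k-1)/q'}.$$
If $q\le2$, the norm on the right is at most $|S|^{1/2}$. Hence $|S|\le C(f,\varepsilon)N^{(2k-2)/q'}$, and $(2k-2)/q'\le\alpha$. If $q>2$, then $k=1$ and the norm is at most $|S|^{1/q'}$ by the Hausdorff–Young inequality. Hence $|S|\le C(f,\varepsilon)$.

(ii) Put $k=m/2$. Since $\alpha>0$, we have $2\le k<q'<\infty$ and $\alpha=(2k-2)/q'$. For each large $i$, apply Lemma 6 with $N=N_{i+1}$, with $I$ the set of odd numbers in $I_i$, and with $\lambda_n$ a fixed positive multiple of $w_n^{-k}$. We obtain sets $S_i$ and signs $\epsilon_n$. Put $c_n=\epsilon_n$ on $\bigcup_iS_i$ and $c_n=0$ elsewhere. Then (7) holds with $r=p<4\le2k$. Let $f=f_c$.

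Let $\nu\in S_i$ be large. By (8), $|E_\nu f|\ge0.6$. All multiples of $\nu+1$ are even, so (8) also gives $E_{\nu+1}f=o(1)$. If $(b_n)$ is slow, then $|E_nf-b_n|>\frac14$ for $n=\nu$ or for $n=\nu+1$. These pairs are disjoint. For large $N$ the interval $[N,2N-1)$ contains a whole block $I_i$, and then $|S_i|\ge N^\beta$. ∎

**Remark 3.** For even $m\ge6$ and $2+\frac2{m-3}\le p<2+\frac4{m-2}$, Theorem 2 applies although $\alpha\ge1$. An example is $m=6$ with $\frac83\le p<3$. In this range the exceptional sets have density zero, but by Theorem 3(ii) no bound $O(N^\beta)$ with a fixed $\beta<1$ holds for all $f$.

### 4.2 The case $p=2$ and quadratic functionals

When $\alpha=0$ we can describe all the sequences that occur, up to approximation. Call a set of positive integers *thin* if the number of its elements in $[N,2N)$ is bounded independently of $N$.

**Theorem 4.** Let $\mathcal P$ be either the class of all polynomial functionals with $p=2$, or the class of bounded quadratic forms on $L^p$ for a fixed $2\le p<\infty$. For a bounded real sequence $(y_n)$, the following are equivalent.

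(a) For every $\varepsilon>0$ there is $f\in\mathcal P$ with $\limsup|E_nf-y_n|\le\varepsilon$.

(b) For every $\varepsilon>0$ there is a slow sequence $(b_n)$ such that $\{n:|y_n-b_n|>\varepsilon\}$ is thin.

**Proof.** Theorem 2(i) and Theorem 3(i), with $\alpha=0$, show that (a) implies (b).

If (b) holds, then $y$ is uniformly within $\varepsilon$ of $b+d$, where $b$ is slow and $d$ is bounded with thin support. We approximate each of $d$ and $b$ by the averages of a quadratic form bounded on $L^2$. Such a form is also bounded on $L^p$.

For $d$, work with sequences indexed by $\nu\ge n_1$. Let $\mathcal T$ be the closure in $\ell^\infty$ of the space of bounded sequences with thin support. Put $(Uc)_\nu=\sum_{l\ge2}\theta_{\nu,l}c_{l\nu}$. The series converges in operator norm, and each of its terms preserves thinness of the support. So $U$ maps $\mathcal T$ into itself, and $\|U\|\le0.36$. Therefore $(I+U)^{-1}d\in\mathcal T$, and there is a bounded $c$ with thin support such that $\|(I+U)c-d\|_\infty\le\varepsilon$. This $c$ satisfies (7) with $k=1$ and $r=2$. By (8), $\limsup|E_\nu f_c-d_\nu|\le\varepsilon$.

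For $b$, choose a bounded Lipschitz function $B$ on $\mathbb R$ with $B(\log n)=b_n$. For a bounded Lipschitz function $\mu$, consider
$$f(x)=\sum_{a\ne0}\mu(\log|a|)\,|\hat x(a)|^2 .$$
Lemma 1(i) and comparison of a Riemann sum with its integral give
$$E_nf=\frac{2\sigma^2}n\sum_{a\ge1}\mu(\log a)\,\hat\varphi(a/n)^2+o(1)=(\Phi*\mu)(\log n)+o(1),$$
where $\Phi(s)=2\sigma^2e^{-s}\hat\varphi(e^{-s})^2$ belongs to $L^1(\mathbb R)$.

The Fourier transform $\int\Phi(s)e^{-\mathrm i\tau s}ds$ is a nonzero multiple of
$$\int_0^\infty t^{z-1}\sin^4t\,dt=\frac18\,\Gamma(z)\cos\frac{\pi z}2\,\big(4^{-z}-4\cdot2^{-z}\big),\qquad z=-3+\mathrm i\tau .$$
The formula follows from $8\sin^4t=3-4\cos2t+\cos4t$ and the Mellin transform of the cosine, by analytic continuation. The integral is positive for $\tau=0$. It is nonzero for $\tau\ne0$, because $|4^{-z}|=64$ while $|4\cdot2^{-z}|=32$.

By Wiener's theorem [15], the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1(\mathbb R)$. So there is a finitely supported real measure $\vartheta$ such that $\Phi*\vartheta$ is as close as we wish, in $L^1$, to a given probability density supported near 0. Taking $\mu=\vartheta*B$, we can arrange that $\|\Phi*\mu-B\|_\infty\le\varepsilon$. ∎

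In particular, for $p=2$, polynomials of higher degree produce no sequences of averages beyond those approximated by quadratic forms. For every $p>2$, Theorem 1 shows that they do.

## 5. Conclusion

Equal cells remove the dependence on the shape of the partition, but the average can still depend on the number of cells. For polynomial functionals continuous in the $p$-norm there are three cases. For $1\le p<2$, the average value exists and equals $f(0)$. For $p=2$, the averages follow a slow sequence, to any fixed accuracy, with boundedly many exceptions in each dyadic interval. For $2<p<\infty$, they follow a slow sequence outside a set of density zero as long as the degree is less than $2\lceil p/(p-2)\rceil$. At that degree every bounded sequence occurs, from some index on.

One quantitative question remains open. In the range of Remark 3, we do not know whether each single $f$ and $\varepsilon$ admit a bound $O(N^\beta)$ for the number of exceptions, with some $\beta<1$ depending on $f$ and $\varepsilon$.
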